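\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal state-space approximation rates for Gaussian Processes on one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State-space models allow linear-time inference for Gaussian Processes on one dimension, at a cost that grows with their latent dimension $Q$. Loper, Blei, Cunningham and Paninski proved that these models uniformly approximate every continuous integrable stationary kernel, and left open how large $Q$ must be. We answer this question for matrix-valued kernels whose spectral tails decay with exponent $\alpha$ and whose correlations decay with exponent $\beta$. Let $\rho=\alpha(\beta-1/2)/(\alpha+\beta)$. The worst-case uniform error on the whole line has exact order $\sqrt{\log Q/Q}$ for $\beta<1/2$, and exact order $Q^{-1/2-\rho}$ for $1/2\le\beta\le2$. For $\beta>2$ the latter rate holds up to one logarithmic factor in $Q$, for scalar kernels and for matrix kernels with well-conditioned spectra. The error in total variation of the spectrum has exact order $Q^{-\rho}$ for all $\beta>1/2$, with no conditioning assumption. We also replace integrability by a necessary and sufficient condition: a kernel can be uniformly approximated if and only if the continuous part of its spectrum has a Fourier transform that vanishes at infinity.
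\end{abstract}

\section{Introduction}

Exact inference in a Gaussian Process (GP) generally takes time cubic in the number of observations. On one dimension this cost can be avoided by replacing the GP with a linear state-space model. If the latent process has $Q$ coordinates, then message passing needs $O(Q^3)$ operations per observation. The value of the replacement therefore depends on how large $Q$ has to be.

Loper et al.\ (2021, Theorem 3) showed that some finite $Q$ always suffices for integrable kernels. Specifically, every continuous, integrable, stationary, matrix-valued kernel is a uniform limit of Latent Exponentially Generated (LEG) kernels, which parameterize the stationary state-space models. The approximating processes may be taken to have any prescribed number of derivatives. The proof approximates the spectrum in total variation by a random spectral mixture. It gives no rate, and its authors raise the question of which rank is needed for a given accuracy. It also leaves out processes with long memory, whose kernels are not integrable.

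The quantitative results that we know of fall into two groups. The first exploits analytic structure. S\"arkk\"a and Pich\'e (2014) and Karvonen and S\"arkk\"a (2016) study rational expansions of particular spectra. Bolin et al.\ (2024) obtain errors $e^{-c\sqrt Q}$ for Mat\'ern kernels. Huang et al.\ (2026) bound the length of exponential sums for piecewise analytic spectra, and Trowbridge (2026, Appendix A) constructs nonnegative rational approximations to scalar spectra of that kind. Song (2026) proves two-sided bounds in forecasting risk for power-law predictors. These rates are very fast, but do not apply to a kernel known only through its roughness and its decay. The second group applies broadly, at the Monte Carlo rate. With $Q$ random Fourier features, the error on an interval of length $T$ is of order at most $\sqrt{\log T/Q}$ (Rahimi and Recht, 2007; Sriperumbudur and Szab\'o, 2015). This does not say whether general state-space models can do better.

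Here we determine how much better they can do. Suppose that the spectrum has mass at most $V^{-\alpha}$ beyond frequency $V$, and that the covariance at lag $\tau$ is at most $|\tau|^{-\beta}$. Put
\[
\rho=\frac{\alpha(\beta-1/2)}{\alpha+\beta}.
\]
The worst-case error of the best model of rank $Q$ has the following order.
\begin{center}
\begin{tabular}{lll}
\toprule
 & uniform norm on $\R$ & total variation of the spectrum\\
\midrule
$0<\beta<1/2$ & $\sqrt{\log Q/Q}$ & $1$\\
$1/2\le\beta\le2$ & $Q^{-1/2-\rho}$ & $Q^{-\rho}$\\
$\beta>2$ & between $Q^{-1/2-\rho}$ and $(Q/\log Q)^{-1/2-\rho}$ & $Q^{-\rho}$\\
\bottomrule
\end{tabular}
\end{center}
Five of these six entries are exact up to constants for observations of any dimension. The uniform bound for $\beta>2$ has a logarithmic gap. For vector observations its upper half also assumes that the spectral density has a bounded condition number.

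Two features of the table stand out. The Monte Carlo rate can be beaten by a power of $Q$ exactly when $\beta>1/2$, and for $\beta<1/2$ no state-space model can remove even its logarithm. Also, an argument that controls the uniform error through total variation, as that of Loper et al.\ does, must lose a factor of about $\sqrt Q$.

The closest precedent for gaining this factor is the work of DeVore and Temlyakov (1995) on sparse trigonometric sums with signed coefficients on a torus. Our approximants must be positive definite and accurate at all lags, and our lower bounds must cover arbitrary latent dynamics. For the upper bounds we use the partial colouring method of Spencer (1985), Gluskin (1989) and Giannopoulos (1997). For the lower bounds we use Hankel matrices and the counting method of Warren (1968).

The paper thus makes three contributions. Theorem \ref{thm:closure} identifies exactly which kernels are uniform limits of LEG kernels. Theorem \ref{thm:tv} gives the optimal rate in total variation. Theorem \ref{thm:main}, the main result, gives the rates in the uniform norm. We first fix definitions, then develop two constructions and two obstructions, and finally assemble the theorems. The standard results that we use are stated in Appendix \ref{sec:known}.

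\section{LEG kernels and their targets}

A \emph{positive measure} will mean a finite measure $F$ on $\R$ whose values are Hermitian nonnegative-definite $D\times D$ matrices. Its \emph{mass} is $\tr F(\R)$, and $\hat F(\tau)=\int e^{-i\omega\tau}F(d\omega)$. A measure \emph{with $N$ atoms} has the form $\sum_{k=1}^Nb_kb_k^*\delta_{\omega_k}$ with $b_k\in\mathbb C^D$; the $\omega_k$ need not be distinct.

A \emph{kernel} is a continuous stationary covariance $\Sigma:\R\to\R^{D\times D}$. Every kernel equals $\hat F$ for a unique positive measure $F$, its spectrum. We write $\|\cdot\|$ for the operator norm and $\|\Sigma-C\|_\infty=\sup_\tau\|\Sigma(\tau)-C(\tau)\|$. We write $\|\Sigma-C\|_\TV$ for the total variation norm of the difference of the spectra, which dominates $\|\Sigma-C\|_\infty$. Replacing a complex approximant by its entrywise real part increases neither distance to a real kernel.

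\begin{definition}
A \textbf{LEG kernel} of rank $Q$ has the form
\[
C(\tau)=Be^{-\tau G/2}B^\top\quad(\tau\ge0),\qquad C(-\tau)=C(\tau)^\top,
\]
where $B\in\R^{D\times Q}$, $G\in\R^{Q\times Q}$ and $G+G^\top\succeq0$. Let $\cL_Q$ be the set of LEG kernels of rank at most $Q$. A kernel is \textbf{$\xi$-smooth} if its spectrum has a finite moment of order $2\xi$, that is, if its process has $\xi$ mean-square derivatives.
\end{definition}

Loper et al.\ write such matrices as $G=NN^\top+R-R^\top$, and show that every stationary linear state-space kernel of rank $Q$ lies in $\cL_Q$. They also allow white observation noise. We omit it, since changing $C$ only at $\tau=0$ cannot reduce its uniform distance to a continuous kernel.

\begin{definition}
For $\alpha,\beta>0$, let $\cK(\alpha,\beta)$ be the set of kernels $\Sigma=\hat F$ satisfying
\begin{gather}
\tr F(\R)\le1,\qquad \tr F(\{|\omega|>V\})\le V^{-\alpha}\quad(V\ge1),\label{eq:tail}\\
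\|\Sigma(\tau)\|\le|\tau|^{-\beta}\quad(|\tau|\ge1).\label{eq:decay}
\end{gather}
For $0<\kappa\le1$, let $\cK_\kappa(\alpha,\beta)$ consist of those members that have a spectral density $f$ with $f(\omega)\succeq\kappa\|f(\omega)\|I$ almost everywhere. For a set $\cK$ of kernels, put
\[
E_Q(\cK)=\sup_{\Sigma\in\cK}\inf_{C\in\cL_Q}\|\Sigma-C\|_\infty,\qquad
E_Q^\TV(\cK)=\sup_{\Sigma\in\cK}\inf_{C\in\cL_Q}\|\Sigma-C\|_\TV.
\]
\end{definition}

Condition \eqref{eq:tail} limits the roughness of the process, and \eqref{eq:decay} limits its memory. Other constants in these bounds can be absorbed by scaling $\Sigma$. If $\beta>1/2$ then $\Sigma$ is square integrable and has a spectral density. In that case $\cK_\kappa(\alpha,\beta)=\cK(\alpha,\beta)$ when $D=1$.

Fix an integer $\xi\ge1$. Constants in $\lesssim$ and $\asymp$, and those denoted $c$ and $K$, depend only on $\alpha,\beta,D,\xi$ and, where present, $\kappa$. Let $\phi$ be the Mat\'ern kernel of order $\xi+1/2$ with $\phi(0)=1$. It decays exponentially, and $0\le1-\phi(v)\lesssim\min(1,v^2)$.

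To move spectra between the circle and the line, let $W\ge1$ and $\theta(\omega)=2\arctan(\omega/W)$. For a function $p$ on the circle, set
\[
p^W(\omega)=p(\theta(\omega))\,\theta'(\omega).
\]
This map preserves positivity and $L^1$ norms.

\begin{lemma}[Sources of LEG kernels]\label{lem:build}\hfill
\begin{enumerate}
\item $\cL_Q+\cL_{Q'}\subset\cL_{Q+Q'}$.
\item If $\nu$ has $N$ atoms and $0<T\le\infty$, the spectral mixture $\phi(\tau/T)\Re\hat\nu(\tau)$ is a $\xi$-smooth LEG kernel of rank at most $2(\xi+1)N$.
\item Let $p=P/h$, where $P\succeq0$ is a matrix trigonometric polynomial and $h>0$ is a scalar one, both of degree at most $n$. Then $\Re\widehat{p^W}$ is a total variation limit of $\xi$-smooth LEG kernels of rank at most $2D(n+\xi+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two points are from Loper et al.\ (2021, Lemmas 1 and 2). The case $T=\infty$ uses the constant base kernel.

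For the third, note that $e^{i\theta(\omega)}=(W+i\omega)/(W-i\omega)$. For $\eta>0$, the function $p^W(\omega)(1+\eta\omega^2)^{-\xi}$ is therefore a nonnegative-definite matrix polynomial of degree at most $2n$ divided by a positive polynomial of degree exactly $2(n+\xi+1)$. It has a finite moment of order $2\xi$, and it tends to $p^W$ in $L^1$ as $\eta\to0$.

Factor it as $UU^*/|u|^2$, with the roots of $u$ in the open lower half-plane. Take a minimal realization $\sqrt{2\pi}\,U/u=B(A-i\omega)^{-1}M$. Its dimension $k$ is at most $D(n+\xi+1)$, and the eigenvalues of $A$ have positive real parts. In a basis in which the controllability Gramian is $I$, we have $A+A^*=MM^*$. The function then equals
\[
\tfrac1{2\pi}B\left[(A-i\omega)^{-1}+(A^*+i\omega)^{-1}\right]B^*,
\]
whose Fourier transform is $Be^{-\tau A}B^*$ for $\tau\ge0$. Identifying $\mathbb C^k$ with $\R^{2k}$ shows that the real part is a LEG kernel with $G=2A$.
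\end{proof}

\section{Spectral mixtures with few components}

Sampling the frequencies of a mixture independently gives Monte Carlo errors. We instead start from a large mixture and repeatedly delete a fixed fraction of its components. The deletions come from the following balanced form of the lemma of Giannopoulos (1997), proved by his argument. Let $\gamma$ be the standard Gaussian measure on $\R^n$.

\begin{lemma}[Partial colouring]\label{lem:colour}
Let $n\ge80$ and let $\mathcal B\subset\R^n$ be closed, convex and symmetric, with $\gamma(\mathcal B)\ge e^{-n/32}$. Then $4\mathcal B$ contains a point of $\{-1,0,1\}^n$ in which each of $1$ and $-1$ occurs at least $n/8$ times.
\end{lemma}

\begin{proof}
By symmetry,
\[
\gamma(\mathcal B+v)=e^{-|v|^2/2}\int_{\mathcal B}\cosh\langle v,z\rangle\,\gamma(dz)\ge e^{-|v|^2/2}\gamma(\mathcal B).
\]
So some point lies in $\mathcal B+\sigma/4$ for at least $2^ne^{-n/16}$ vectors $\sigma\in\{\pm1\}^n$. Since $n+1<e^{n/16}$, more than $2^ne^{-n/8}$ of these have the same coordinate sum. By Hoeffding's inequality a Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points. Hence two of them, $\sigma$ and $\sigma'$, differ in more than $n/4$ places. Take $(\sigma-\sigma')/2$.
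\end{proof}

Put $r=\alpha+1$ and define
\[
|E|_T=\sup_\tau\frac{\|E(\tau)\|}{(1+|\tau|/T)^r},\qquad
\psi(u)=\min\left\{u^r,\sqrt{\log(e+u)}\right\}.
\]
The iteration in the next proof is of the kind used to sparsify zonoids by Talagrand (1990) and Matou\v sek (1996).

\begin{lemma}[Thinning a band-limited spectrum]\label{lem:thin}
Let $V,T\ge1$ and let $\mu$ be a positive measure on $[-V,V]$ of mass at most $m$. For each real $N>0$ there is a measure $\nu$ with at most $N$ atoms such that
\[
|\hat\mu-\hat\nu|_T\lesssim mN^{-1/2}\psi(VT/N).
\]
\end{lemma}

\begin{proof}
If $N<160$, take $\nu=0$. Otherwise, partition $[-V,V]$ into intervals of length at most $\eta$, move the mass of each to one of its points, and diagonalize. This costs at most $m\eta T$ in $|\cdot|_T$. As $\eta$ is arbitrary, we may assume that $\mu=\sum_{k=1}^Mb_kb_k^*\delta_{\omega_k}$ with $M>N$.

Order the atoms by increasing mass. The first $n=\lceil M/2\rceil$ satisfy $|b_k|^2\le2m/M$. For $x\in\R^n$ let
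\[
E_x(\tau)=\sum_{k\le n}x_kb_kb_k^*e^{-i\omega_k\tau}.
\]
The real and imaginary parts of the entries of $E_x(\tau)$ are $2D^2$ linear functionals of $x$, each of norm at most $\sigma=2m/\sqrt M$. Put $u=VT\ge1$. Let $\mathcal B$ be the set of $x$ for which, for every $j\in\Z$, these functionals at $\tau=j/V$ have modulus at most $\sigma\lambda(1+|j|/u)^r$.

\begin{enumerate}
\item \emph{Choosing $\lambda$.} Let $\Gamma(t)=-\log\mathbb P(|Z|\le t)$ for a standard normal $Z$. By \v Sid\'ak's inequality,
\[
-\log\gamma(\mathcal B)\le2D^2\sum_{j\in\Z}\Gamma\big(\lambda(1+|j|/u)^r\big).
\]
The function $\Gamma$ is decreasing, has a logarithmic singularity at $0$, and is $O(e^{-t^2/2})$ for $t\ge1$. Since $1+|j|/u\ge(1+|j|)/u$, the sum is at most $2u\int_0^\infty\Gamma(\lambda v^r)\,dv\lesssim u\lambda^{-1/r}$. For $\lambda\ge1$ it is also $O(ue^{-\lambda^2/4})$, because $\lambda^2v^2\ge(\lambda^2+v^2)/2$ when $v\ge1$. Thus $\gamma(\mathcal B)\ge e^{-n/32}$ for $\lambda=K\psi(u/M)$ with $K$ large. Let $x$ be the point given by Lemma \ref{lem:colour}.

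\item \emph{Passing to all lags.} Fix a Schwartz function $s$ whose Fourier transform is $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Poisson summation gives $E_x(\tau)=\sum_jE_x(j/V)s(V\tau-j)$. Since
\[
1+|j|/u\le(1+|\tau|/T)(1+|V\tau-j|),
\]
we obtain $|E_x|_T\lesssim\sigma\lambda\lesssim mM^{-1/2}\psi(u/N)$.

\item \emph{Deleting atoms.} Replace $x$ by $-x$ if necessary, so that $\sum_kx_k|b_k|^2\le0$. Multiply the $k$th atom by $1+x_k$ for $k\le n$. The new measure is positive, has mass at most $m$, and has at most $15M/16$ atoms. Its transform differs from $\hat\mu$ by $E_x$.
\end{enumerate}
Repeat until at most $N$ atoms remain. The successive values of $M$ decrease geometrically and exceed $N$, so the errors sum to $O(mN^{-1/2}\psi(u/N))$.
\end{proof}

Sharing the atoms among frequency bands gives a bound that separates memory from roughness.

\begin{theorem}[Accuracy of spectral mixtures]\label{thm:mix}
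Let $F$ be a positive measure satisfying \eqref{eq:tail}, and let $N,T\ge1$. There is a measure $\nu$ with at most $N$ atoms such that $C(\tau)=\phi(\tau/T)\Re\hat\nu(\tau)$ satisfies
\[
\|\Re\hat F-C\|_\infty\lesssim
\sup_\tau\,\min\Big(1,\frac{\tau^2}{T^2}\Big)\|\hat F(\tau)\|
+\frac1{\sqrt N}
\begin{cases}
(T/N)^\alpha&\text{if }T\le N,\\
\sqrt{\log(e+T/N)}&\text{if }T>N.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $F_0$ be the restriction of $F$ to $[-1,1]$, and for $j\ge1$ let $F_j$ be its restriction to $2^{j-1}<|\omega|\le2^j$. The mass of $F_j$ is $O(2^{-j\alpha})$. Put
\[
J=\lceil\log_2\max(1,N/T)\rceil,\qquad N_j=\frac N{3(1+|j-J|)^2},
\]
so that $\sum_jN_j\le N$. Apply Lemma \ref{lem:thin} to $F_j$ with $V=2^j$ and budget $N_j$, and let $\nu$ be the sum of the resulting measures. With $k=j-J$,
\[
|\hat F-\hat\nu|_T\lesssim\frac{2^{-J\alpha}}{\sqrt N}\sum_{k\ge-J}2^{-k\alpha}(1+|k|)\,
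\psi\Big(3\cdot2^k(1+|k|)^2\,\frac{2^JT}N\Big).
\]
If $T\le N$, then $1\le2^JT/N\le2$. The sum is bounded, by the power bound on $\psi$ for $k<0$ and the logarithmic bound for $k\ge0$. If $T>N$, then $J=0$ and the sum is $O(\sqrt{\log(e+T/N)})$. Finally,
\[
\Re\hat F(\tau)-C(\tau)=(1-\phi(\tau/T))\Re\hat F(\tau)+\phi(\tau/T)\Re(\hat F-\hat\nu)(\tau),
\]
and $|\phi(v)|\lesssim(1+|v|)^{-r}$.
\end{proof}

\section{Nonnegative rational spectra}

The first term in Theorem \ref{thm:mix} cannot decay faster than $T^{-2}$ unless $F=0$. To benefit from $\beta>2$, and to obtain total variation bounds, we use general rational spectra. For $\beta\ge1/2$ and an integer $n\ge2$, define
\begin{equation}\label{eq:scales}
W=n^{(\beta-1/2)/(\alpha+\beta)}\in[1,n],\qquad
m=n^{-\rho}=W^{-\alpha}=W^\beta n^{1/2-\beta}.
\end{equation}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The majorant in the next lemma is built in the usual manner of one-sided approximation (Sendov and Popov, 1988).

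\begin{lemma}[Polynomial envelopes]\label{lem:env}
Let $\beta>1/2$ and let $\Sigma\in\cK(\alpha,\beta)$ have spectral density $f$. Define $g$ on the circle by $g^W=\chi(\cdot/W)f$, so that $\int\tr(f-g^W)\le m$.
\begin{enumerate}
\item If $\beta>1$, there are a Hermitian trigonometric polynomial $P$ and a scalar trigonometric polynomial $h>0$, of degree at most $n$, with $\|g-P\|\le h$ everywhere and $\int h\lesssim m$.
\item There is a trigonometric polynomial $p\succeq0$ of degree at most $n$ with $\int\|g-p\|\lesssim m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $f_W(v)=Wf(Wv)$ has Fourier transform $\Sigma(t/W)$, of norm $O(W^\beta(1+|t|)^{-\beta})$. Fix an integer $k>\beta$ and cut this transform at $|t|=\lambda\ge1/2$. This splits $f_W$ into a function of $L^2$ norm $O(W^\beta\lambda^{1/2-\beta})$ and a function of Sobolev $H^k$ norm $O(W^\beta\lambda^{k+1/2-\beta})$.

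Now $g$ is the image of $f_W$ under the fixed linear map
\[
u\longmapsto\tfrac12\sec^2(\theta/2)\,(\chi u)(\tan(\theta/2)).
\]
As $\chi$ is smooth and compactly supported, this map is bounded from the line to the circle in both $L^2$ and $H^k$. Writing $S_\lambda$ for the Fourier partial sum over frequencies $|j|\le\lambda$, we conclude that
\begin{equation}\label{eq:l2}
\|g-S_\lambda g\|_{L^2}\lesssim W^\beta\lambda^{1/2-\beta}=m(\lambda/n)^{1/2-\beta}\qquad(\lambda\ge1/2).
\end{equation}

\begin{enumerate}
\item For $\beta>1$ we take $f$ continuous. By \eqref{eq:l2}, the Fourier series of $g$ converges absolutely. Let $P=S_ng$. Divide the circle into $n$ equal arcs $I_j$ with midpoints $\theta_j$, and let $M_j=\sup_{I_j}\|g-P\|$.

A scalar trigonometric polynomial $u$ satisfies $\sup_I|u|^2\le|I|^{-1}\int_I|u|^2+2\int_I|uu'|$ on each arc $I$. If its degree is at most $\lambda$, with $\lambda\ge n$, it follows that $\sum_j\sup_{I_j}|u|^2\lesssim\lambda\|u\|_{L^2}^2$. Apply this to the entries of $S_{2^{i+1}n}g-S_{2^in}g$. Minkowski's inequality and \eqref{eq:l2} give
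\[
\Big(\sum_jM_j^2\Big)^{1/2}\lesssim\sum_{i\ge0}(2^in)^{1/2}\,m\,2^{i(1/2-\beta)}\lesssim m\sqrt n.
\]
Hence $\sum_jM_j\lesssim mn$. The Fej\'er kernel $\Phi(\theta)=\sin^2(n\theta/2)/(n\sin^2(\theta/2))$ has integral $2\pi$ and is at least $n/3$ for $|\theta|\le\pi/n$. We may therefore take
\[
h(\theta)=m+\frac3n\sum_jM_j\Phi(\theta-\theta_j).
\]

\item If $\beta>1$, take $p=P+hI\succeq g$. If $\beta\le1$, let $p$ be the Fej\'er mean of $g$ of order $n$. Then $p\succeq0$, and by \eqref{eq:l2},
\[
\|g-p\|_{L^2}\lesssim\sum_{i\ge0}\min(1,2^i/n)\,m\,(2^i/n)^{1/2-\beta}\lesssim m.\qedhere
\]
\end{enumerate}
\end{proof}

To gain a further factor $n^{-1/2}$, we would like to thin the error of this approximation. That error is a signed measure, whereas a mixture needs positive weights. We therefore construct a rational spectrum that lies below $f$ and is almost nonnegative. This uses a rational switch that turns the approximation off where $f$ is small.

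\begin{prop}\label{prop:fast}
Let $\beta>1$, $\Sigma\in\cK_\kappa(\alpha,\beta)$ and $n\ge2$. There is a $\xi$-smooth LEG kernel $C$ of rank $O(n\log n)$ with $\|\Sigma-C\|_\infty\lesssim n^{-1/2-\rho}$.
\end{prop}

\begin{proof}
Take $g,P,h$ from Lemma \ref{lem:env}. By continuity, $g\succeq\kappa\|g\|I$ everywhere. Put
\[
d=\lceil\log_2n\rceil,\qquad y=\frac{\kappa\tr P}{8Dh},\qquad
w=\frac{y^{2d}}{1+y^{2d}},\qquad q=w\,(P-hI),
\]
and let $q_0=q^W1_{[-2W,2W]}$. We approximate $q_0$ and $f-q_0$ separately.

\begin{enumerate}
\item \emph{The rational part.} Where $|y|>1/2$ we have $\|P\|>4h/\kappa$, so $\|g\|\ge3h/\kappa$ and $g\succeq3hI$. At such points $P-hI\succeq g-2hI\succeq0$. Where $|y|\le1/2$ we have $w\le1/n$ and $P-hI\succeq-2hI$. Thus
\[
p:=q+(2h/n)I\succeq0.
\]
Where $g=0$ the second case applies, and $\|q\|\le2h/n$. This covers all $|\omega|>2W$, so $\int\|p^W-q_0\|\lesssim m/n$.

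The function $p$ is a ratio of trigonometric polynomials of degree at most $(2d+1)n$, with denominator $(8Dh)^{2d}+(\kappa\tr P)^{2d}>0$. By Lemma \ref{lem:build}, $\Re\hat q_0$ is within $O(m/n)$ of a $\xi$-smooth LEG kernel of rank $O(nd)$.

\item \emph{The remainder is positive and small.} We have
\[
g-q=(1-w)g+w(g-P+hI)\succeq0.
\]
Also $\tr g\le Dh+8Dh|y|/\kappa$ and $(1-w)|y|\le1$, so $\tr(g-q)\lesssim h$. Hence $\mu(d\omega)=(f-q_0)\,d\omega$ is a positive measure of mass at most $Km$, where $K\ge1$. It has density $f$ outside $[-2W,2W]$. Since $m=W^{-\alpha}$, the rescaled measure $\tilde\mu(A)=\mu(2WA)/(Km)$ satisfies \eqref{eq:tail}.

\item \emph{Thinning the remainder.} The Fourier coefficients of $P$ and $h$ are $O(1)$, so $\|q^W\|\lesssim n$. The real and imaginary parts of the entries of $q^W$ are rational functions of degree $O(nd)$, and so have $O(nd)$ intervals of monotonicity. The function $q_0$ thus has variation $O(n^3)$. Together with \eqref{eq:decay}, this gives $\|\hat\mu(\tau)\|\lesssim n^3/|\tau|$. The transform of $\tilde\mu$ at $t$ is therefore $O(n^{4+\rho}/|t|)$.

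Apply Theorem \ref{thm:mix} to $\tilde\mu$ with $T=n^{5+\rho}$ and $N=nd$. The error is $O(n^{-1}+\sqrt{\log n/(nd)})=O(n^{-1/2})$. Undoing the scaling, $\Re\hat\mu$ is within $O(m/\sqrt n)$ of a $\xi$-smooth mixture of rank $O(nd)$.
\end{enumerate}
Since $\Sigma=\Re\hat q_0+\Re\hat\mu$, the sum of the two approximants has the required properties.
\end{proof}

\section{Kernels that require a high rank}

Our hard examples are built in discrete time and then moved to the line.

\begin{lemma}[From sequences to kernels]\label{lem:lift}
There is a constant $a=a(\alpha,\beta,D)>0$ with the following property. Let $W\ge1$, and let $(c_k)$ be a real even sequence that vanishes for $|k|>n$. Suppose that
\[
\sum_kc_ke^{ik\theta}\ge0\ \text{ for all }\theta,\qquad c_0\le W^{-\alpha},\qquad |c_k|\le(W/n)^\beta\quad(k\ne0).
\]
Then some $\Sigma\in\cK_1(\alpha,\beta)$ satisfies $\Sigma(k/W)=ac_kI$ for all $k\in\Z$.
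\end{lemma}

\begin{proof}
Fix an even Schwartz probability density $\zeta$ with $\hat\zeta$ supported in $(-1/2,1/2)$. Let $\Sigma(\tau)=a\sum_kc_k\hat\zeta(W\tau-k)I$. Its spectral density is
\[
aW^{-1}\zeta(\omega/W)\sum_kc_ke^{ik\omega/W}\,I\succeq0.
\]
The nonnegative function $\sum_kc_ke^{ik\theta}$ has integral $2\pi c_0$ over each period. So the spectrum has an absolute moment of order $\alpha$ that is $O(aW^\alpha c_0)=O(a)$. For small $a$, Markov's inequality gives \eqref{eq:tail}.

If $|\tau|\ge1$ and $\Sigma(\tau)\ne0$, then exactly one term contributes, it has $k\ne0$, and $|\tau|\le2n/W$. So $\|\Sigma(\tau)\|\le a2^\beta|\tau|^{-\beta}$, which gives \eqref{eq:decay} for small $a$.
\end{proof}

The first obstruction is the classical fact that a state-space model has Hankel matrices of low rank.

\begin{prop}\label{prop:hankel}
Let $\beta\ge1/2$ and $Q\ge1$. There is $\Sigma\in\cK_1(\alpha,\beta)$ such that every $C\in\cL_Q$ satisfies
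\[
\|\Sigma-C\|_\infty\gtrsim Q^{-1/2-\rho},\qquad\|\Sigma-C\|_\TV\gtrsim Q^{-\rho}.
\]
\end{prop}

\begin{proof}
Let $n$ be the power of two in $[8Q,16Q)$. Take $W,m$ from \eqref{eq:scales} and put $\eta=m/(3\sqrt n)=(W/n)^\beta/3$. Let $\epsilon_1,\dots,\epsilon_n$ be the Rudin--Shapiro signs. Set $c_0=m$, $c_{\pm k}=\eta\epsilon_k$ for $1\le k\le n$, and $c_k=0$ otherwise. As $2\eta\sqrt{2n}<m$, Lemma \ref{lem:lift} applies and gives a kernel $\Sigma$.

Consider $H=(c_{j+k-1})_{j,k=1}^n$. Its entries are Fourier coefficients of $\eta\sum_k\epsilon_ke^{ik\theta}$, so $\|H\|\le\eta\sqrt{2n}$. Its squared Frobenius norm is at least $\eta^2n^2/2$. Its decreasing singular values $s_j$ therefore satisfy
\[
\sum_{j>Q}s_j^2\ge\frac{\eta^2n^2}2-2nQ\eta^2\ge\frac{\eta^2n^2}4,
\qquad
\sum_{j>Q}s_j\ge\frac{\eta^2n^2}{4\|H\|}\ge\frac{\eta n^{3/2}}6.
\]
For $C\in\cL_Q$, the matrix $H'=\big(a^{-1}C_{11}((j+k-1)/W)\big)_{j,k}$ has rank at most $Q$. By Weyl's inequality, $H-H'$ has Frobenius norm at least $\eta n/2$ and nuclear norm at least $\eta n^{3/2}/6$.

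The Frobenius norm is at most $n\|\Sigma-C\|_\infty/a$. Moreover, $a(H-H')$ is the integral of the matrices $(e^{-i\omega(j+k-1)/W})_{j,k}$ against the $(1,1)$ entry of the difference of the spectra. Each of these matrices has nuclear norm $n$, so the nuclear norm of $H-H'$ is at most $n\|\Sigma-C\|_\TV/a$. Both claims follow.
\end{proof}

This argument does not detect the logarithm needed for long memory. For that we count. The plan is to plant $s$ correlations of size $s^{-1/2}$ at freely chosen lags, which encodes about $s\log s$ bits. A Riesz product allows us to do this about $\log s$ times over, while keeping the variance equal to one. A model of rank $Q$ can encode only about $Q\log s$ bits at these lags. Riesz products have been used before to gain logarithms in entropy bounds, for example by Temlyakov (1995).

\begin{prop}\label{prop:log}
If $0<\beta<1/2$, then $E_Q(\cK_1(\alpha,\beta))\gtrsim\sqrt{\log Q/Q}$ for all $Q\ge2$.
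\end{prop}

\begin{proof}
Fix an integer $t\ge1$ with $(6\cdot2^t)^{2\beta}<2^t$. For a large integer $L$, put
\[
s=2^{tL},\qquad M=4s2^L,\qquad n=3^LM.
\]
Then $\log n=O(L)$, and $sn^{-2\beta}$ grows exponentially with $L$. Split $\{1,\dots,s2^L\}$ into $s$ blocks of size $2^L$. A \emph{pattern} is a tuple $S=(S_1,\dots,S_L)$ in which each $S_l$ contains exactly one element of each block. We also view $S$ as the set of $sL$ pairs $(l,j)$ with $j\in S_l$. There are $(2^L)^{sL}$ patterns.

\begin{enumerate}
\item \emph{A random spectrum for each pattern.} Give $\Z_M$ the uniform probability measure. The functions $u_j(x)=\sqrt2\cos(2\pi jx/M)$, $1\le j\le s2^L$, are orthonormal. Let $g=(g_{lj})_{(l,j)\in S}$ be a standard Gaussian vector, and define
\begin{gather*}
Z_l=s^{-1/2}\sum_{j\in S_l}g_{lj}u_j,\qquad h_l=\sin Z_l,\\
f(x,y)=\prod_{l=1}^L\Big(1+h_l(x)\cos\frac{2\pi3^{l-1}y}{3^L}\Big).
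\end{gather*}
The function $f$ is even and nonnegative on $\Z_M\times\Z_{3^L}$. This group is isomorphic to $\Z_n$, because $M$ is a power of two. We fix one isomorphism for all patterns.

Each residue modulo $3^L$ has a unique expansion $v=\sum_l\epsilon_l3^{l-1}$ with $\epsilon_l\in\{-1,0,1\}$. With $J=\{l:\epsilon_l\ne0\}$, the normalized Fourier coefficients of $f$ are
\begin{equation}\label{eq:riesz}
\hat f(j,v)=\frac{2^{-|J|}}M\sum_{x\in\Z_M}\cos(2\pi jx/M)\prod_{l\in J}h_l(x).
\end{equation}

\item \emph{All correlations are small.} If $J$ is empty, \eqref{eq:riesz} equals $1$ for $j=0$ and vanishes otherwise. If $J$ is nonempty, it has mean zero, since the $h_l$ are independent and symmetric. It is also a $\sqrt{L/s}$-Lipschitz function of $g$. Indeed, $|h_l|\le1$, and replacing $g$ by $g'$ changes $h_l$ by at most $s^{-1/2}|g_{l\cdot}-g'_{l\cdot}|$ in $L^2$. By Gaussian concentration, the probability that $|\hat f|>n^{-\beta}$ at some nonzero frequency is at most
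\[
2n\exp\big(-sn^{-2\beta}/(2L)\big).
\]
This tends to zero as $L\to\infty$.

\item \emph{Many planted correlations are visible.} For all $l\le L$ and $j\le s2^L$, let $z_{lj}=\sqrt s\,\langle h_l,u_j\rangle$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{l,j}z_{lj}^2\le sL.
\end{equation}
Each $z_{lj}$ is centred and $1$-Lipschitz in $g$, so $\mathbb Ez_{lj}^4\le16$. The variance of $Z_l(x)$ is at most $2$. For $(l,j)\in S$, Gaussian integration by parts therefore gives
\[
\mathbb E[g_{lj}z_{lj}]=\langle\mathbb E\cos Z_l,\,u_j^2\rangle\ge e^{-1}.
\]
Hence $\mathbb Ez_{lj}^2\ge1/8$, and the Paley--Zygmund inequality gives $\mathbb P(|z_{lj}|\ge1/4)\ge2^{-12}$.

Put $b=2^{-13}sL$, an integer for large $L$. It follows that, with probability at least $2^{-13}$, at least $b$ pairs in $S$ have $|z_{lj}|\ge1/4$. For each $S$, fix a value of $g$ for which this holds and $|\hat f|\le n^{-\beta}$ at all nonzero frequencies.

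\item \emph{The kernels.} Regard $\hat f$ as an $n$-periodic sequence, and put $c_k=(1-|k|/n)_+\hat f(k)$. This sequence is real and even, and $c_0=1$. Its Fourier series is a Fej\'er mean of a nonnegative measure. Lemma \ref{lem:lift} with $W=1$ gives a kernel $\Sigma_S\in\cK_1(\alpha,\beta)$.

Up to sign, the frequency $(j,3^{l-1})$ corresponds to a lag $k_{lj}\in[1,n/2]$. By \eqref{eq:riesz},
\[
\Sigma_S(k_{lj})=w_{lj}z_{lj}I,\qquad
w_{lj}=\frac{a(1-k_{lj}/n)}{\sqrt{8s}}\ge\frac a{6\sqrt s}.
\]
Neither $k_{lj}$ nor $w_{lj}$ depends on $S$.

\item \emph{Counting.} Suppose that each $\Sigma_S$ is within $a/(60\sqrt s)$ of some $C_S\in\cL_Q$. For $C\in\cL_Q$, define
\[
Y(C)=\big\{(l,j):|C_{11}(k_{lj})|\ge\tfrac3{20}w_{lj}\big\}.
\]
The set $Y(C_S)$ contains every pair with $|z_{lj}|\ge1/4$, so it shares at least $b$ pairs with $S$. All its members have $|z_{lj}|\ge1/20$, so \eqref{eq:bessel} gives $|Y(C_S)|\le400sL$. A fixed set of at most this size shares $b$ or more pairs with at most $2^{400sL}(2^L)^{sL-b}$ patterns. The number of distinct sets $Y(C)$ is therefore at least
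\[
2^{Lb-400sL}=2^{(2^{-13}L-400)sL}.
\]
On the other hand, by the Cayley--Hamilton theorem, $(C_{11}(k))_{k\ge1}$ obeys a linear recurrence of order $Q$. Its first $n$ terms are fixed polynomials, of degree at most $n$, in the $Q$ recurrence coefficients and the $Q$ initial values. The set $Y(C)$ is determined by the signs of at most $2n$ polynomials $C_{11}(k_{lj})\pm\frac3{20}w_{lj}$. If $Q\le n$, Warren's theorem bounds the number of such sets by $(8en^2)^{2Q}=2^{O(QL)}$. Comparing the two counts gives $Q\ge csL$ for all large $L$, with $0<c\le1$. This also holds if $Q>n$.
\end{enumerate}
Given a large $Q$, let $L$ be the least integer with $cL2^{tL}>Q$. Then $s\asymp Q/\log Q$, and some $\Sigma_S$ is at distance at least $a/(60\sqrt s)$ from $\cL_Q$. The remaining values of $Q$ follow because $E_Q$ is nonincreasing.
\end{proof}

\section{Generality and optimal rank of LEG kernels}

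We can now assemble the results. The first replaces the integrability hypothesis of Loper et al.\ by an exact condition. Its necessity rests on the classical fact, reproved below, that asymptotically almost periodic functions are closed under uniform limits.

\begin{theorem}[The closure of the LEG family]\label{thm:closure}
Let $\Sigma=\hat F$ be a kernel, and let $F=F_d+F_c$ be the decomposition of its spectrum into discrete and atomless parts. Then $\Sigma$ is a uniform limit of LEG kernels if and only if $\hat F_c(\tau)\to0$ as $|\tau|\to\infty$. In that case the approximants can be taken $\xi$-smooth.
\end{theorem}

\begin{proof}
Both $\hat F_d$ and $\hat F_c$ are real. Keeping finitely many atoms approximates $\hat F_d$ uniformly by $\xi$-smooth LEG kernels, by Lemma \ref{lem:build} with $T=\infty$. Suppose that $\hat F_c$ vanishes at infinity, and fix $\varepsilon>0$. Choose $T\ge1$ with $\sup_\tau(1-\phi(\tau/T))\|\hat F_c(\tau)\|\le\varepsilon$. Choose $V\ge1$ so that $F_c$ has mass at most $\varepsilon$ outside $[-V,V]$. Lemma \ref{lem:thin}, with $r=2$ and $N$ large, gives a measure $\nu$ with finitely many atoms and $|\hat F_c-\hat\nu|_T\le2\varepsilon$. Then $\phi(\tau/T)\Re\hat\nu(\tau)$ is uniformly within $O(\varepsilon)$ of $\hat F_c$.

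Conversely, let LEG kernels $C_k$ converge uniformly to $\Sigma$. The matrices $e^{-\tau G/2}$ are contractions for $\tau\ge0$. The Jordan form of $G$ therefore gives $C_k=A_k+R_k$ on $[0,\infty)$, where $A_k$ is a finite sum of sinusoids and $R_k(\tau)\to0$. By almost periodicity,
\[
\|A_k-A_j\|_\infty=\limsup_{\tau\to\infty}\|A_k(\tau)-A_j(\tau)\|\le\|C_k-C_j\|_\infty.
\]
So $A_k$ converges uniformly to an almost periodic function $A$, and $R=\Sigma-A$ tends to zero at $+\infty$. By Wiener's theorem, the almost periodic function $A-\hat F_d=\hat F_c-R$ has mean square zero on $[0,\infty)$. It therefore vanishes, and $\hat F_c=R$.
\end{proof}

In particular, every kernel that tends to zero can be approximated, however slowly it decays and even if its spectrum is singular. Some hypothesis is needed, though. The kernel $\prod_{j\ge1}\cos(\tau/3^j)$ has an atomless spectrum, and has the same nonzero modulus at every lag $3^k\pi$. It is at a positive distance from the whole LEG family.

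\begin{theorem}[Optimal rate in total variation]\label{thm:tv}
Let $D\ge1$ and $\alpha>0$. For $Q\ge1$,
\[
E_Q^\TV(\cK(\alpha,\beta))\asymp
\begin{cases}
1&\text{if }0<\beta\le1/2,\\
Q^{-\rho}&\text{if }\beta>1/2.
\end{cases}
\]
The upper bounds are achieved by $\xi$-smooth kernels.
\end{theorem}

\begin{proof}
The zero kernel has error at most $1$. This gives the upper bound for $\beta\le1/2$, and for bounded $Q$. For $\beta>1/2$, Lemma \ref{lem:env} gives $p\succeq0$ of degree at most $n$ with $\int\|f-p^W\|\lesssim n^{-\rho}$. Apply Lemma \ref{lem:build} with the largest $n$ such that $2D(n+\xi+1)\le Q$. The lower bounds follow from Proposition \ref{prop:hankel}, using $\cK(\alpha,1/2)\subset\cK(\alpha,\beta)$ when $\beta<1/2$.
\end{proof}

\begin{theorem}[Optimal rate in the uniform norm]\label{thm:main}
Let $D\ge1$, $\alpha>0$ and $Q\ge2$, and recall that
\[
\frac12+\rho=\frac{\beta(2\alpha+1)}{2(\alpha+\beta)}.
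\]
\begin{enumerate}
\item If $0<\beta<1/2$, then $E_Q(\cK(\alpha,\beta))\asymp\sqrt{\log Q/Q}$.
\item If $1/2\le\beta\le2$, then $E_Q(\cK(\alpha,\beta))\asymp Q^{-1/2-\rho}$.
\item If $\beta>2$ and $0<\kappa\le1$, then
\[
Q^{-1/2-\rho}\lesssim E_Q(\cK_\kappa(\alpha,\beta))\lesssim(Q/\log Q)^{-1/2-\rho}.
\]
For $D=1$ this covers all of $\cK(\alpha,\beta)$.
\end{enumerate}
The upper bounds are achieved by $\xi$-smooth kernels. In the first two cases these can be spectral mixtures based on the Mat\'ern kernel $\phi$.
\end{theorem}

\begin{proof}
The lower bounds are Propositions \ref{prop:log} and \ref{prop:hankel}, since $\cK_1\subset\cK_\kappa\subset\cK$. For the upper bounds, the zero kernel handles bounded $Q$.

Let $\beta\le2$. Apply Theorem \ref{thm:mix} with $N=\lfloor Q/(2\xi+2)\rfloor$, so that the mixture lies in $\cL_Q$ by Lemma \ref{lem:build}. We have $\min(1,v^2)\le|v|^\beta$, and $\|\Sigma(\tau)\|\le|\tau|^{-\beta}$ for all $\tau\ne0$. The first error term is thus at most $T^{-\beta}$. If $\beta<1/2$, take $T=N^{1/(2\beta)}$, which gives error $O(\sqrt{\log N/N})$. If $\beta\ge1/2$, take $T=N^{(\alpha+1/2)/(\alpha+\beta)}\le N$, for which
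\[
T^{-\beta}=N^{-1/2}(T/N)^\alpha=N^{-1/2-\rho}.
\]
For $\beta>2$, apply Proposition \ref{prop:fast} with $n=\lfloor cQ/\log Q\rfloor$ and $c$ small.
\end{proof}

For example, when $\alpha=\beta=2$, the worst-case rank needed for uniform accuracy $\varepsilon$ is of order $\varepsilon^{-4/5}$. The same accuracy in total variation needs rank of order $\varepsilon^{-4/3}$, and the Monte Carlo bound asks for $\varepsilon^{-2}\log(1/\varepsilon)$.

\section{Extensions}

\emph{Approximants that are not covariances.} The uniform lower bounds use only that $C_{11}(\tau)=u^\top e^{\tau A}v$ for $\tau>0$, with $A$ a real $Q\times Q$ matrix. They therefore apply to arbitrary real exponential sums of order $Q$, whether or not these are stable or positive definite. For $\beta\le2$, insisting on a valid covariance changes the worst-case error by at most a constant factor.

\emph{Other decay laws.} Theorem \ref{thm:mix} assumes no particular decay of the correlations. It gives an explicit rank for any kernel that satisfies \eqref{eq:tail} and tends to zero at a known rate.

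\emph{Remaining gaps.} We do not know whether the logarithm in Theorem \ref{thm:main}(3) is needed, or whether its conditioning assumption can be dropped when $D>1$. Without that assumption, for $\beta>2$, Proposition \ref{prop:hankel}, Theorem \ref{thm:tv} and the case $\beta=2$ of Theorem \ref{thm:main} give
\[
Q^{-1/2-\rho}\lesssim E_Q(\cK(\alpha,\beta))\lesssim\min\big\{Q^{-\rho},\,Q^{-(2\alpha+1)/(\alpha+2)}\big\}.
\]

\section{Conclusions}

State-space models uniformly approximate exactly those stationary kernels that are the sum of an almost periodic kernel and a kernel vanishing at infinity. Under polynomial bounds on roughness and memory, we have determined the worst-case rank up to constants in total variation, and in the uniform norm for $\beta\le2$. For faster decay we have determined the uniform rank to within one logarithm, for scalar and well-conditioned kernels. These are worst-case statements about the existence of good models. Individual kernels may be much easier, and we do not address how to learn an optimal model from data.

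\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item D. Bolin, V. Mehandiratta and A. B. Simas (2024). Linear cost and exponentially convergent approximation of Gaussian Mat\'ern processes on intervals. arXiv:2410.13000.
\item S. Boucheron, G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item R. A. DeVore and V. N. Temlyakov (1995). Nonlinear approximation by trigonometric sums. \emph{J. Fourier Anal. Appl.} 2.
\item A. Giannopoulos (1997). On some vector balancing problems. \emph{Studia Math.} 122.
\item E. D. Gluskin (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR Sbornik} 64.
\item Z. Huang, Z. Ding, K. Wang, J. Kaye, X. Li and L. Lin (2026). Provably efficient long-time exponential decompositions of non-Markovian Gaussian baths. arXiv:2603.25708.
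\item T. Kailath (1980). \emph{Linear Systems}. Prentice-Hall.
\item T. Karvonen and S. S\"arkk\"a (2016). Approximate state-space Gaussian processes via spectral transformation. \emph{IEEE MLSP}.
\item Y. Katznelson (2004). \emph{An Introduction to Harmonic Analysis}, 3rd ed. Cambridge University Press.
\item J. Loper, D. Blei, J. P. Cunningham and L. Paninski (2021). A general linear-time inference method for Gaussian Processes on one dimension. \emph{J. Mach. Learn. Res.} 22. arXiv:2003.05554.
\item J. Matou\v sek (1996). Improved upper bounds for approximation by zonotopes. \emph{Acta Math.} 177.
\item R. Pollack and M.-F. Roy (1993). On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris} 316.
\item A. Rahimi and B. Recht (2007). Random features for large-scale kernel machines. \emph{NeurIPS}.
\item M. Rosenblum and J. Rovnyak (1985). \emph{Hardy Classes and Operator Theory}. Oxford University Press.
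\item W. Rudin (1959). Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} 10.
\item S. S\"arkk\"a and R. Pich\'e (2014). On convergence and accuracy of state-space approximations of squared exponential covariance functions. \emph{IEEE MLSP}.
\item B. Sendov and V. A. Popov (1988). \emph{The Averaged Moduli of Smoothness}. Wiley.
\item Z. \v Sid\'ak (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62.
\item Y. Song (2026). The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.
\item J. Spencer (1985). Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.} 289.
\item B. Sriperumbudur and Z. Szab\'o (2015). Optimal rates for random Fourier features. \emph{NeurIPS}.
\item M. Talagrand (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.} 108.
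\item V. N. Temlyakov (1995). An inequality for trigonometric polynomials and its application for estimating the entropy numbers. \emph{J. Complexity} 11.
\item A. Trowbridge (2026). Complexity of real-time quantum impurity dynamics. arXiv:2612.39674.
\item H. E. Warren (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133.
\end{list}

\appendix
\section{Known results}\label{sec:known}

\subsection{Probability inequalities}

\emph{\v Sid\'ak's inequality} (\v Sid\'ak, 1967). For centred jointly Gaussian variables $X_j$,
\[
\mathbb P(|X_j|\le t_j\text{ for all }j)\ge\prod_j\mathbb P(|X_j|\le t_j).
\]
The countable case follows from the finite one by taking limits.

\emph{Gaussian concentration} (Boucheron et al., 2013, Theorem 5.6). If $X$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(|X-\mathbb EX|>t)\le2e^{-t^2/(2\ell^2)}$.

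\emph{The Paley--Zygmund inequality.} If $X\ge0$ and $0<\mathbb EX^2<\infty$, then $\mathbb P(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\mathbb EX^2)$.

\subsection{Factorization and realization}

A square matrix polynomial of degree at most $2n$ that is nonnegative definite on $\R$ equals $U(\omega)U(\omega)^*$ there, for a square complex matrix polynomial $U$ of degree at most $n$ (Rosenblum and Rovnyak, 1985, Chapter 6).

A strictly proper $D\times D$ rational function of $z$, with a scalar denominator of degree $k$, has a minimal realization $B(A-z)^{-1}M$ of dimension at most $Dk$. The eigenvalues of $A$ are poles of the function. If they have positive real parts, the controllability Gramian $X=\int_0^\infty e^{-tA}MM^*e^{-tA^*}dt$ is positive definite and satisfies $AX+XA^*=MM^*$ (Kailath, 1980).

\subsection{Harmonic analysis}

\emph{Rudin--Shapiro signs} (Rudin, 1959). If $n$ is a power of two, there are $\epsilon_k\in\{\pm1\}$ with $|\sum_{k=1}^n\epsilon_ke^{ik\theta}|\le\sqrt{2n}$ for all $\theta$.

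\emph{Wiener's theorem and almost periodicity} (Katznelson, 2004, Chapter VI). If $\mu$ is a finite complex measure on $\R$ without atoms, then $T^{-1}\int_0^T|\hat\mu|^2\to0$. A uniformly almost periodic function $A$ with $T^{-1}\int_0^T|A|^2\to0$ vanishes identically.

\subsection{Warren's theorem}

Consider $k$ real polynomials of degree at most $d$ in $v$ variables, where $d\ge1$ and $k\ge v$. As the variables range over $\R^v$, the polynomials take at most $(8edk/v)^v$ distinct sign vectors in $\{-,0,+\}^k$ (Warren, 1968; see Pollack and Roy, 1993, for the version that allows zeros).

\end{document}
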